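# A Short Proof of the Finite-Sample Bound for Off-Policy Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Khodadadian, Chen and Maguluri on off-policy natural actor-critic (NAC) with the $Q$-trace critic, which yields a sample complexity of $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$. Earlier analyses of this critic construct a smooth Lyapunov function adapted to the sup norm. We instead unroll the recursion once and measure the noise in the Euclidean norm. The resulting dimension factor is already paid for in the theorem, because the contraction gap of the critic is at most the reciprocal of the dimension. The actor is handled by one telescoping inequality. All four error terms are recovered, with no larger constants.

## 1. Introduction

Actor-critic methods in Reinforcement Learning alternate between two tasks. A critic estimates the $Q$-function of the current policy, and an actor uses the estimate to improve that policy. In the tabular NAC algorithm, the improvement is an exponential-weights update at each state.

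*Off-Policy NAC.* Khodadadian, Chen and Maguluri [10] studied the case where all data come from one trajectory of a fixed behavior policy. Their critic, $Q$-trace, is a multi-step temporal-difference (TD) method with truncated importance ratios. Their main theorem [10, Theorem 2.2] bounds the optimality gap by four terms: the convergence bias of the critic, its variance, the truncation bias, and the error of the actor.

Most of the difficulty is in the critic. Its mean update contracts in the sup norm, its noise is Markovian, and the noise grows with iterates that are not known to be uniformly bounded. In [10] these issues are passed to a general stochastic approximation theorem [4]. We show that they can be resolved directly in about a page.

**Table 1.** Tools used for mean-square bounds in the sup norm.

| Reference | Noise | Treatment of the norm | Control of the iterates |
|---|---|---|---|
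| [10], via [4] | Markovian | Generalized Moreau envelope | Drift inequality |
| [5] | Markovian | Weighted $\ell_p$ norm, with constructed weights and tuned $p$ | Drift inequality |
| [3] | Martingale difference | Averaged noise and auxiliary iterates | Drift inequality and induction |
| This paper | Markovian | Comparison with the Euclidean norm | One scalar linear inequality |

### 1.1. Main Contributions

*A Critic Bound without a Lyapunov Function.* Let $d$ be the number of state-action pairs, $\alpha$ the stepsize, and $\eta$ the contraction gap. Up to common factors, orthogonality in the Euclidean norm gives a variance of order $d\alpha/\eta$, while the theorem allows $\alpha/\eta^2$. Some pair has stationary probability at most $1/d$, so $\eta\le1/d$ and the crude estimate suffices. The same calculation bounds the iterates in mean square.

*A Pointwise Analysis of the Actor.* We replace the three actor lemmas of [10] by one inequality that telescopes at each state-action pair. No visitation distributions appear.

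*A Complete Proof.* We invoke no convergence theorem for stochastic approximation or policy optimization, and no lemma of [10]. The probabilistic tools are the Markov property, conditional expectation, and the Cauchy–Schwarz and Minkowski inequalities.

### 1.2. Related Work

*Off-policy TD-learning.* $Q$-trace descends from Retrace [14] and V-trace [6]. Our Proposition 3.1 and Lemma 2.1 are condensed versions of calculations in [10]. Chen, Maguluri, Shakkottai and Shanmugam [5] later sharpened the critic bound. Their variance has a logarithmic factor where ours has $d$, so we claim a simpler proof and not a new rate.

*Stochastic approximation.* Conditioning one mixing time into the past is a standard device [2, 17]. Differences that are centered only after such a lag are used by Qu and Wierman [16], for bounded iterates. Lee and Kim [11] study tabular TD-learning as a linear system by propagating its first two moments. Mitra [13] and Chandak [3] simplify finite-time analyses by proving inductively that the iterates are bounded in mean square, and our last step for the critic is a form of that idea. The closest elementary treatment of the sup norm is [3]. It allows nonlinear maps, but is stated for martingale noise and diminishing stepsizes, so it does not cover $Q$-trace on a trajectory.

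*Natural policy gradient.* Running exponential weights at each state goes back to [7]. Bounding the log-normalizer by the policy improvement is the idea of [1], which [10] follows; see [18] for a mirror-descent treatment. We run that argument entrywise, using the one-step form of the performance difference identity [9]. Entrywise approximate monotonicity also appears in [15]. Other actor-critic schemes attain a better dependence on $\epsilon$, for example [8].

Section 2 states the algorithm and the results, Section 3 proves the two theorems, and Section 4 concludes. The appendices contain the short supporting calculations.

## 2. Off-Policy Natural Actor-Critic: Setting and Finite-Sample Bounds

### 2.1. Background

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $R(s,a)\in[0,1]$, transition probabilities $P(s'|s,a)$, and discount factor $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. We write $\|\cdot\|$ for the sup norm and its induced matrix norm, and $|\cdot|_2$ for the Euclidean norm. Inequalities involving vectors or matrices are entrywise.

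We regard $P$ as a $d\times|\mathcal S|$ matrix, and a policy $\pi$ as the matrix acting by $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. The value functions satisfy $V^\pi=\pi Q^\pi$ and $Q^\pi=R+\gamma PV^\pi$. For an initial distribution $\mu$, let $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$. Let $\pi^*$ be an optimal policy.

If $N$ is substochastic and $u=b+\gamma Nu$, then $u=\sum_{i\ge0}(\gamma N)^ib$. Hence, for every scalar $r\ge0$,
$$
b\le r\ \Rightarrow\ u\le Hr,\qquad b\ge-r\ \Rightarrow\ u\ge-Hr. \tag{1}
$$
In particular, $V^\pi$ and $Q^\pi$ take values in $[0,H]$.

### 2.2. The Q-Trace Critic

Let $Y_k=(S_k,A_k)$ be a trajectory of a behavior policy $\pi_b$ with $\pi_{b,\min}:=\min_{s,a}\pi_b(a|s)>0$. Fix an integer $n\ge1$ and truncation levels $\bar\rho\ge\bar c\ge1$. For a target policy $\pi$, define functions of $(s,a)$ by $c=\min(\bar c,\pi/\pi_b)$ and $\rho=\min(\bar\rho,\pi/\pi_b)$.

**Algorithm 1 ($Q$-trace).** Set $Q_0=0$ and $Q_{k+1}=Q_k+\alpha g_k(Q_k)$ for $0\le k<K$, where
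$$
g_k(Q)=\mathbf e_{Y_k}\sum_{i=k}^{k+n-1}\gamma^{i-k}\Big(\prod_{j=k+1}^ic(Y_j)\Big)\big[R(Y_i)+\gamma\rho(Y_{i+1})Q(Y_{i+1})-Q(Y_i)\big] \tag{2}
$$
and $\mathbf e_y$ is the coordinate vector at $y$. Output $Q_K$.

For $x\in\{\bar c,\bar\rho\}$, define the $d\times d$ matrix
$$
P_x\big((s,a),(s',a')\big)=P(s'|s,a)\min\big(x\pi_b(a'|s'),\pi(a'|s')\big).
$$
The sum $\sum_{a'}\min(x\pi_b(a'|s'),\pi(a'|s'))$ either equals $1$ or contains a term that is at least $x\pi_{b,\min}$. Therefore
$$
0\le P_{\bar c}\le P_{\bar\rho}\le P\pi,\qquad \min(1,x\pi_{b,\min})\le P_x\mathbf 1\le1. \tag{3}
$$
Let $Q^{\bar\rho,\pi}$ be the solution of $Q=R+\gamma P_{\bar\rho}Q$, and put $\kappa=\max(0,1-\bar\rho\,\pi_{b,\min})$. The following bounds are checked in Appendix A.2.

**Lemma 2.1.** *For every policy $\pi$, we have $\|Q^{\bar\rho,\pi}\|\le H$ and $\|Q^\pi-Q^{\bar\rho,\pi}\|\le H^2\kappa$.*

### 2.3. The Off-Policy NAC Algorithm

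**Algorithm 2 (Off-policy NAC).** Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$, run Algorithm 1 with target $\pi_t$ on the segment $Y_{t(K+n)},\dots,Y_{(t+1)(K+n)}$. Call its output $\hat Q_t$, and set
$$
\pi_{t+1}(a|s)=\frac{\pi_t(a|s)\exp(\beta\hat Q_t(s,a))}{\sum_{a'}\pi_t(a'|s)\exp(\beta\hat Q_t(s,a'))}. \tag{4}
$$

### 2.4. Finite-Sample Guarantees

**Assumption 2.1.** Under $\pi_b$, the state process is an irreducible and aperiodic Markov chain.

Let $P_b$ be its transition matrix and $\mu_b$ its stationary distribution. Let $\tau_\alpha$ be the least $k\ge0$ with $\max_s\|P_b^k(s,\cdot)-\mu_b\|_{\rm TV}\le\alpha$. Put $M_{\min}=\min_{s,a}\mu_b(s)\pi_b(a|s)$ and $C_{\min}=\min(1,\bar c\,\pi_{b,\min})$, and define
$$
\tau=\tau_\alpha+n+1,\qquad f=\sum_{i=0}^{n-1}(\gamma\bar c)^i,\qquad L=(\bar\rho+1)f,
$$
$$
\eta=(1-\gamma)M_{\min}\sum_{i=0}^{n-1}(\gamma C_{\min})^i,\qquad \theta=L\sqrt{d\alpha\tau/\eta}.
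$$
In the notation of [10], $f=f(\bar c,\gamma)$ and $\eta=1-\gamma_c$. Since $0<\eta\le M_{\min}\le1/d$,
$$
\theta\le L\sqrt{\alpha\tau}/\eta. \tag{5}
$$

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and $\theta\le1/6$. For every target policy $\pi$, every initial pair $Y_0$, and every $K\ge0$, Algorithm 1 satisfies*
$$
\big(\mathbb E\|Q_K-Q^{\bar\rho,\pi}\|^2\big)^{1/2}\le H\big[(1-\alpha\eta)^K+12\theta\big].
$$

For Algorithm 2, we bound the average gap
$$
\mathrm{Gap}=V^{\pi^*}(\mu)-\frac1T\sum_{t=0}^{T-1}\mathbb E[V^{\pi_t}(\mu)].
$$
This is the expected gap of a uniformly chosen iterate. It is at least $V^{\pi^*}(\mu)-\max_{t<T}\mathbb E[V^{\pi_t}(\mu)]$, the quantity bounded in the main theorem of [10].

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. For all $\alpha\in(0,1]$, $\beta>0$, $K\ge0$ and $T\ge1$,*
$$
\mathrm{Gap}\le2H^3(1-\alpha\eta)^K+24H^3\theta+2H^4\kappa+\Big(\frac{H\log|\mathcal A|}{\beta T}+\frac{H^2}T\Big). \tag{6}
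$$
*In particular, if $K\ge\tau$ and $\beta\le1+\gamma\log|\mathcal A|$, then*
$$
\mathrm{Gap}\le\underbrace{24H^3\Big(1-\frac{\alpha\eta}2\Big)^{(K-\tau)/2}}_{E_1}+\underbrace{\frac{1200H^3\sqrt{\log d}}{\eta}L\sqrt{\alpha\tau}}_{E_2}+\underbrace{4H^4\kappa}_{E_3}+\underbrace{\frac{H^2\log(e|\mathcal A|)}{\beta T}}_{E_4}. \tag{7}
$$

Inequality (7) gives Theorem 2.2 and Corollary 2.2.1 of [10]. The range $\alpha\in(0,1]$ contains every stepsize allowed by the critic theorem used there.

*Conventions.* We have made explicit three conditions that the proof in [10] uses but its statement omits: $\pi_0$ is uniform, $\beta\le1+\gamma\log|\mathcal A|$, and $C_{\min}\le1$. Our $C_{\min}$ agrees with the value $\bar c\,\pi_{b,\min}$ of [10] whenever that value is at most $1$. Appendix C shows that (7) becomes false if any of these conditions is simply dropped. For larger $\beta$, inequality (6) still applies.

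### 2.5. Sample Complexity

As in [10], we treat $n$, $f$ and the mixing constants as fixed. The parameter choices are given in Appendix B.

**Corollary 2.2.1.** *Let $\bar\rho=1/\pi_{b,\min}$. Then $\mathrm{Gap}\le\epsilon$ can be achieved with*
$$
\mathcal O\big(\epsilon^{-3}\log^2(1/\epsilon)\big)\,\tilde{\mathcal O}\big(H^{10}\,d\,M_{\min}^{-2}\,\pi_{b,\min}^{-2}\big)
$$
*samples.*

Since $d\le1/M_{\min}$, this implies the sample complexity stated in [10].

## 3. Proof of the Main Results

### 3.1. Proof of Theorem 2.1

Write $Q^\circ=Q^{\bar\rho,\pi}$. Let $\bar g(Q)$ be the mean of $g_0(Q)$ when $S_0\sim\mu_b$ and $A_0\sim\pi_b(\cdot|S_0)$. We need two properties of the update, verified in Appendix A.1.

**Proposition 3.1.**

1. *Each $g_k$ is $L$-Lipschitz and satisfies $\|g_k(Q)\|\le L(H+\|Q-Q^\circ\|)$. The same holds for $\bar g$.*
2. *There is a matrix $G$ such that $\bar g(Q)=-G(Q-Q^\circ)$ and $\|I-\alpha G\|\le1-\alpha\eta$ for all $\alpha\in(0,1]$.*

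The hypothesis $\theta\le1/6$ implies $\alpha\le1$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Define
$$
B=I-\alpha G,\qquad x_k=Q_k-Q^\circ,\qquad \xi_k=(g_k-\bar g)(Q_k),\qquad m=H+\max_{0\le k\le K}\|x_k\|_{L^2}.
$$
The number $m$ is finite because each $Q_k$ takes finitely many values. By Proposition 3.1, for $k<K$,
$$
x_{k+1}=Bx_k+\alpha\xi_k,\qquad \|\xi_k\|_{L^2}\le2Lm,\qquad \|Q_{k+1}-Q_k\|_{L^2}\le\alpha Lm. \tag{8}
$$

Let $\mathcal F_j=\sigma(Y_0,\dots,Y_{j+n})$, so that $\xi_j$ and $Q_{j+1}$ are $\mathcal F_j$-measurable. Put $\zeta_j=\mathbb E[\xi_j\mid\mathcal F_{j-\tau}]$ for $j\ge\tau$, and $\zeta_j=0$ for $j<\tau$. Unrolling (8) gives, for each $k\le K$,
$$
x_k=B^kx_0+\underbrace{\alpha\sum_{j<k}B^{k-1-j}\zeta_j}_{U_1}+\underbrace{\alpha\sum_{j<k}B^{k-1-j}(\xi_j-\zeta_j)}_{U_2}. \tag{9}
$$

*The Term $U_1$: Mixing.* Let $\tau\le j<K$ and $Q'=Q_{j-\tau+1}$, which is $\mathcal F_{j-\tau}$-measurable. This $\sigma$-field records the trajectory only up to time $j-\tau_\alpha-1$. The conditional law of $S_j$ is therefore a mixture of rows of $P_b^{\tau_\alpha}$, and lies within $\alpha$ of $\mu_b$ in total variation. Given $S_j$, the pairs $Y_j,\dots,Y_{j+n}$ are generated by $\pi_b$ independently of $\mathcal F_{j-\tau}$. Hence
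$$
\big\|\mathbb E[(g_j-\bar g)(Q')\mid\mathcal F_{j-\tau}]\big\|\le2\alpha L\,(H+\|Q'-Q^\circ\|).
$$
The map $g_j-\bar g$ is $2L$-Lipschitz, and $\|Q_j-Q'\|_{L^2}\le(\tau-1)\alpha Lm$ by (8). Conditional expectation does not increase $\|\cdot\|_{L^2}$, so
$$
\|\zeta_j\|_{L^2}\le2\alpha Lm+2(\tau-1)\alpha L^2m\le2\alpha\tau L^2m.
$$
Since $\alpha\sum_{i\ge0}\|B\|^i\le1/\eta$, we obtain
$$
\|U_1\|_{L^2}\le2\alpha\tau L^2m/\eta\le2\theta^2m\le\theta m.
$$

*The Term $U_2$: Orthogonality.* Put $w_j=B^{k-1-j}(\xi_j-\zeta_j)$. This vector is $\mathcal F_j$-measurable, and $\mathbb E[w_j\mid\mathcal F_{j-\tau}]=0$ for $j\ge\tau$. Thus $\mathbb E\langle w_i,w_j\rangle=0$ whenever $j-i\ge\tau$.

Split the indices into residue classes modulo $\tau$. Cauchy–Schwarz across the classes and orthogonality within each class give
$$
\mathbb E\Big|\sum_{j<k}w_j\Big|_2^2\le\tau\sum_{j<k}\mathbb E|w_j|_2^2\le\tau\sum_{j<k}\mathbb E\big|B^{k-1-j}\xi_j\big|_2^2.
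$$
The second inequality holds because subtracting a conditional mean does not increase a Euclidean second moment. Now use $\|v\|^2\le|v|_2^2\le d\|v\|^2$ and (8):
$$
\|U_2\|_{L^2}^2\le\alpha^2\tau d\,(2Lm)^2\sum_{i\ge0}(1-\alpha\eta)^{2i}\le\frac{4d\alpha\tau L^2m^2}{\eta}=(2\theta m)^2.
$$

*Solving for $m$.* Lemma 2.1 gives $\|x_0\|\le H$, so (9) yields
$$
\|x_k\|_{L^2}\le H(1-\alpha\eta)^k+3\theta m\qquad(0\le k\le K). \tag{10}
$$
Taking the maximum over $k$ and using $3\theta\le1/2$, we get $m\le2H+m/2$. Hence $m\le4H$, and (10) at $k=K$ is the claim. ∎

### 3.2. Proof of Theorem 2.2

#### 3.2.1. Analysis of the Actor

The actor bound is deterministic and holds at every state.

**Proposition 3.2.** *Let $\pi_0$ be uniform, and let $\pi_1,\dots,\pi_T$ follow (4) for arbitrary vectors $\hat Q_t$. With $\delta_t=\|\hat Q_t-Q^{\pi_t}\|$,*
$$
\sum_{t<T}\big(V^{\pi^*}-V^{\pi_t}\big)\le\frac{H\log|\mathcal A|}\beta+H^2+2H^2\sum_{t<T}\delta_t.
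$$

*Proof.* Write $V_t=V^{\pi_t}$. For any policy $\pi$, the Bellman equations give
$$
V^\pi-V_t=(\pi Q^{\pi_t}-V_t)+\gamma\,\pi P\,(V^\pi-V_t). \tag{11}
$$
Write the denominator in (4) as $\exp(\beta z_t(s))$, so that
$$
\hat Q_t(s,a)=z_t(s)+\frac1\beta\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}. \tag{12}
$$
By Jensen's inequality, the logarithm has nonpositive mean under $\pi_t(\cdot|s)$ and nonnegative mean under $\pi_{t+1}(\cdot|s)$. Thus $\pi_t\hat Q_t\le z_t\le\pi_{t+1}\hat Q_t$, and so
$$
V_t-\delta_t\le z_t\le\pi_{t+1}Q^{\pi_t}+\delta_t.
$$

Take $\pi=\pi_{t+1}$ in (11). The first term on its right side is at least $-2\delta_t$, so (1) gives $V_{t+1}-V_t\ge-2H\delta_t$. Substituting this into the last term of (11),
$$
V_{t+1}\ge\pi_{t+1}Q^{\pi_t}-2\gamma H\delta_t\ge z_t-\delta_t-2\gamma H\delta_t.
$$
Together with (12) and $1+\gamma H=H$, this shows that for every $(s,a)$,
$$
Q^{\pi_t}(s,a)-V_t(s)\le V_{t+1}(s)-V_t(s)+\frac1\beta\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}+2H\delta_t.
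$$
Summing over $t$, the values and the logarithms telescope:
$$
\sum_{t<T}\big(Q^{\pi_t}(s,a)-V_t(s)\big)\le r:=H+\frac{\log|\mathcal A|}\beta+2H\sum_{t<T}\delta_t.
$$

Finally, sum (11) over $t$ with $\pi=\pi^*$. The vector $u=\sum_{t<T}(V^{\pi^*}-V_t)$ satisfies $u=b+\gamma\pi^*Pu$ with $b\le r$. By (1), $u\le Hr$. ∎

#### 3.2.2. Combining the Two Bounds

If $\theta>1/6$, then (6) holds because $\mathrm{Gap}\le H<24H^3\theta$. Suppose that $\theta\le1/6$, and condition on $Y_0,\dots,Y_{t(K+n)}$. This fixes $\pi_t$, and the next segment is a behavior trajectory from a fixed initial pair. Theorem 2.1 and Lemma 2.1 are uniform in that pair and in the target policy. Therefore
$$
\mathbb E[\delta_t]\le H\big[(1-\alpha\eta)^K+12\theta\big]+H^2\kappa.
$$
Averaging Proposition 3.2 over $\mu$, taking expectations and dividing by $T$ proves (6).

For (7) we may assume $d\ge2$, since otherwise there is only one policy and $\mathrm{Gap}=0$. The first and third terms of (6) are at most $E_1$ and $E_3$. The second is at most $E_2$, by (5) and $24\le1200\sqrt{\log2}$. The fourth equals
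$$
\frac{H^2}{\beta T}\big((1-\gamma)\log|\mathcal A|+\beta\big),
$$
which is at most $E_4$ exactly when $\beta\le1+\gamma\log|\mathcal A|$. ∎

## 4. Conclusion and Future Work

The finite-sample bound for off-policy NAC follows from one unrolled recursion for the critic and one telescoping sum for the actor. The critic argument uses the form of $Q$-trace only through Proposition 3.1 and the bound on the initial error. It therefore applies to other multi-step TD rules with those properties. It would be interesting to obtain the logarithmic dimension factor of [5] by an equally short argument.

## Appendix A. The Q-Trace Critic

### A.1. Proof of Proposition 3.1

*Part 1.* The weights multiplying the square brackets in (2) are nonnegative and sum to at most $f$. Each bracket is $(\bar\rho+1)$-Lipschitz in $Q$. By Lemma 2.1, its absolute value at $Q^\circ$ is at most $1+\gamma\bar\rho H+H\le(\bar\rho+1)H$. This proves both bounds for $g_k$, and averaging gives them for $\bar g$.

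*Part 2.* For any vector $v$, we have $\mathbb E[c(Y_{j+1})v(Y_{j+1})\mid Y_0,\dots,Y_j]=(P_{\bar c}v)(Y_j)$, and likewise for $\rho$ and $P_{\bar\rho}$. Let $M$ be the diagonal matrix with entries $\mu_b(s)\pi_b(a|s)$. Conditioning backward in time in each summand of (2) gives
$$
\bar g(Q)=W(R+\gamma P_{\bar\rho}Q-Q),\qquad W=M\sum_{i=0}^{n-1}(\gamma P_{\bar c})^i.
$$
Hence $\bar g(Q)=-G(Q-Q^\circ)$ with $G=W(I-\gamma P_{\bar\rho})$. Since $W(I-\gamma P_{\bar c})=M-M(\gamma P_{\bar c})^n$,
$$
I-\alpha G=(I-\alpha M)+\alpha M(\gamma P_{\bar c})^n+\alpha\gamma W(P_{\bar\rho}-P_{\bar c}).
$$
By (3) and $\alpha\le1$, this matrix is nonnegative. Also by (3), $G\mathbf 1\ge(1-\gamma)W\mathbf 1\ge\eta\mathbf 1$. So every row sum of $I-\alpha G$ is at most $1-\alpha\eta$. ∎

### A.2. Proof of Lemma 2.1

The first bound is (1) with $b=R$. For the second, subtract the two fixed-point equations:
$$
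Q^\pi-Q^{\bar\rho,\pi}=\gamma(P\pi-P_{\bar\rho})Q^\pi+\gamma P_{\bar\rho}(Q^\pi-Q^{\bar\rho,\pi}).
$$
By (3), the matrix $P\pi-P_{\bar\rho}$ is nonnegative with row sums at most $\kappa$. The first term on the right thus has entries in $[0,H\kappa]$, and (1) applies. ∎

## Appendix B. Proof of Corollary 2.2.1

Here $\kappa=0$. For $\epsilon\in(0,1)$, put $\Lambda=72^2dL^2H^6/(\eta\epsilon^2)$. A finite irreducible aperiodic chain has $\tau_\alpha=\mathcal O(1+\log(1/\alpha))$ [12, Theorem 4.9]. We can therefore choose $\alpha$ with $\alpha\tau\le1/\Lambda$ and $1/\alpha=\mathcal O(\Lambda\log\Lambda)$. Take
$$
\beta=1,\qquad K=\Big\lceil\frac{\log(6H^3/\epsilon)}{\alpha\eta}\Big\rceil,\qquad T=\Big\lceil\frac{3H^2\log(e|\mathcal A|)}\epsilon\Big\rceil.
$$
Each of the three nonzero terms of (6) is then at most $\epsilon/3$. The bound on the sample count $T(K+n)$ follows from $\eta\ge M_{\min}/H$ and $L\le2f/\pi_{b,\min}$. ∎

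## Appendix C. The Conventions in Theorem 2.2

Take one state, two actions with rewards $1$ and $0$, a uniform behavior policy, and $\bar\rho=\bar c\ge2$. Then $\tau_\alpha=0$ and $E_3=0$, and the uniform policy has gap $H/2$. For $\bar c=2$, the sum $E_1+E_2$ can be made arbitrarily small by taking $\alpha$ small and then $K$ large. Each example below applies to the best iterate as well as to the average.

*The Initial Policy.* If $\pi_0$ always chooses the action with reward $0$, then so does every $\pi_t$. The gap stays at $H$, while $E_4\to0$ as $T\to\infty$.

*The Actor Stepsize.* For uniform $\pi_0$ and $T=1$, the gap is $H/2$, while $E_4\to0$ as $\beta\to\infty$.

*The Constant $C_{\min}$.* Suppose that $\eta$ were defined with the uncapped value $C_{\min}=\bar c/2$. Take $n=4$, $K=6$, $\beta=1$ and $\alpha=2/\eta$, so that $E_1=0$. Fix $T$ with $E_4<H/4$, and let $\bar c\to\infty$. Then $\eta$ has order $\bar c^{\,3}$ and $L$ has order $\bar c^{\,4}$, so $\alpha\to0$ and $E_2=\mathcal O(\bar c^{\,-1/2})$.

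The actual importance ratios never exceed $2$, so every $\hat Q_t$ tends to $0$ uniformly over trajectories. The gap of each $\pi_t$ therefore tends to $H/2$, while the right side of (7) tends to $E_4<H/4$.
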